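# Fair Min-Max Flows Are Equilibria on Fewer Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correa, Schulz, and Stier-Moses proved three facts about networks with one source, one sink, and linear latencies. Some flow of minimum maximum latency is fair, every such flow has average latency within 4/3 of the optimum, and the associated decision problem is NP-complete. We replace their linear programming proof of fairness by one chain of inequalities. It shows that if users may choose freely among the paths of an optimal flow, the resulting equilibrium is again optimal. The argument needs only that the latencies are concave, besides being continuous, nonnegative, and nondecreasing. For linear latencies, fairness then gives membership in NP without Carathéodory's theorem or linear programming. We include the known arguments for the factor 4/3 and for NP-hardness, so that the whole result is proved from first principles. A four-node example shows that with quadratic latencies the unique optimal flow can be arbitrarily unfair.

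*Key words and phrases.* Maximum Latency, Fairness, Nash Equilibrium, Selfish Routing, Price of Anarchy.

## 1. Introduction

A planner who routes traffic through a congested network may want the slowest user to arrive early, all users to be treated alike, and the average delay to be small. Correa, Schulz, and Stier-Moses (2007) showed that a single flow can serve all three purposes when latencies are linear and all users share an origin and a destination. Selfish users equalize their travel times without any help, and we use this to explain why such a flow exists. The planner only has to decide which paths are open.

**The Model.** Let $G=(N,A)$ be a directed graph with a source $s$, a sink $t\neq s$, and a demand $d>0$. Let $\mathcal P\ne\emptyset$ be the set of simple $s$-$t$-paths. A *flow* is a nonnegative vector $f=(f_P)_{P\in\mathcal P}$ whose entries sum to $d$. It *uses* $P$ if $f_P>0$, and it puts the load $f_a:=\sum_{P\ni a}f_P$ on arc $a$.

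Each arc has a continuous, nondecreasing latency function $\ell_a:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$. We call it *linear* if $\ell_a(x)=q_ax+r_a$ with $q_a,r_a\ge0$. The latency of a path is $\ell_P(f):=\sum_{a\in P}\ell_a(f_a)$. The maximum and average latencies of a flow are

$$L(f):=\max_{P:\,f_P>0}\ell_P(f),\qquad C(f):=\frac1d\sum_{P}f_P\,\ell_P(f)=\frac1d\sum_a f_a\,\ell_a(f_a).$$

Clearly $C(f)\le L(f)$. A *system optimum* minimizes $C$, and a *min-max flow* minimizes $L$. Both exist, because the flows form a compact set on which $C$ is continuous and $L$ is lower semicontinuous. A flow is *fair* if all the paths it uses have the same latency, in which case $C(f)=L(f)$. Its *unfairness* is the ratio of the largest to the smallest of these latencies.

**Main Results.** We give a self-contained proof of the following theorem. It collects Theorems 4.1, 5.6 (linear case), and 3.3 of Correa, Schulz, and Stier-Moses (2007), in the numbering of their manuscript.

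**Theorem 1.1.** *Consider networks with one source, one sink, and linear latencies.*

(a) *Every instance has a min-max flow that is fair.*

(b) *The average latency of every min-max flow is at most $4/3$ times that of a system optimum.*

(c) *Given rational data and a rational $B$, it is NP-complete to decide whether some flow $f$ has $L(f)\le B$.*

The main simplification concerns (a). The original proof selects an optimum with the fewest paths, sets up a linear program over those paths, and counts the tight constraints at an optimal basic solution. The proof in Section 3 starts from any optimum and needs none of these steps. Its only tool is the existence of an equilibrium, which takes three sentences to prove and is needed for (b) anyway. It also identifies the fair optimum, and it applies unchanged to concave latencies, for which the linear program is not available.

Section 4 proves (c). There, fairness replaces both the Carathéodory-type lemma and the linear program of the original proof of membership in NP. The hardness reduction is that of Correa, Schulz, and Stier-Moses, and we claim no essential simplification of it. The proof of (b) in Section 5 is also known.

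**Related Work.** The equilibrium concept is due to Wardrop (1952), and the potential function that establishes existence to Beckmann, McGuire, and Winsten (1956). Roughgarden and Tardos (2002) proved the bound of 4/3 for the average latency of equilibria under linear latencies, and Weitz (2001) transferred it to the maximum latency. The short argument that we use for this bound comes from Correa, Schulz, and Stier-Moses (2004, 2008).

That restricting the users' options can help all of them is the paradox of Braess (1968). Roughgarden (2006) studied the problem of choosing arcs to delete. Closer to our point of view, Burov et al. (2021) and Verbree and Cherukuri (2023) studied how equilibrium latencies respond to the deletion of paths. Basu et al. (2017) investigated fair flows under the name of envy-free flows, and Su et al. (2026) compared several measures of unfairness. The original proof of (a) is the only earlier one we know of, and we are not aware of a previous appearance of Theorem 3.2 or Proposition 3.3.

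## 2. An Example

The idea can be seen in Braess' network, which has nodes $s,u,v,t$ and three paths,

$$P_1=(s,u,t),\qquad P_2=(s,v,t),\qquad P_3=(s,u,v,t).$$

Let $d=1$. Give latency $x$ to the arcs $(s,u)$ and $(v,t)$, latency $1$ to $(u,t)$ and $(s,v)$, and latency $0$ to $(u,v)$.

The flow $f=(\frac14,\frac14,\frac12)$ is unfair and has $L(f)=\frac74$. Users who choose freely among its three paths settle at $g=(0,0,1)$, where every path has latency $2$. Thus every path is slower under $g$ than under $f$. By linearity, moving from $f$ directly *away* from $g$ makes every path faster. We arrive at $h=2f-g=(\frac12,\frac12,0)$, which has $L(h)=\frac32$.

In general, a flow that beats the equilibrium on its own paths can be improved in this way. An optimal flow therefore cannot beat that equilibrium.

## 3. Fairness

Let $S\subseteq\mathcal P$ be nonempty. An *equilibrium on $S$* is a flow $g$ that uses only paths of $S$ and satisfies

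$$\ell_P(g)\ge L(g)\qquad\text{for all }P\in S.\tag{1}$$

Such a flow is fair, since every path it uses has latency exactly $L(g)$. A Nash equilibrium is an equilibrium on $\mathcal P$.

**Lemma 3.1** (Beckmann, McGuire, and Winsten 1956). *There is an equilibrium on every nonempty $S\subseteq\mathcal P$.*

*Proof.* Let $g$ minimize $\Phi(g):=\sum_a\int_0^{g_a}\ell_a(x)\,dx$ over the compact set of flows that use only paths of $S$. Shifting flow from a used path $Q$ to a path $P\in S$ changes $\Phi$ at the initial rate $\ell_P(g)-\ell_Q(g)$. This rate must be nonnegative, which gives (1). ∎

Linear functions are concave, so the next result implies Theorem 1.1(a).

**Theorem 3.2.** *Suppose that all latency functions are concave. Let $f$ be a min-max $s$-$t$-flow, and let $S$ be the set of paths it uses. Then every equilibrium $g$ on $S$ is a fair min-max flow.*

*Proof.* Since $f$ is positive on $S$ and $g$ vanishes outside $S$, there is a $\theta\in(0,1)$ with $\theta g\le f$. Hence

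$$f=\theta g+(1-\theta)h,$$

where $h:=(f-\theta g)/(1-\theta)$ is a flow that uses only paths of $S$. Let $P$ be a path used by $h$ with $\ell_P(h)=L(h)$. As $P\in S$, the definition of $L(f)$, concavity, and (1) give, in this order,

$$L(f)\;\ge\;\ell_P(f)\;\ge\;\theta\,\ell_P(g)+(1-\theta)\,\ell_P(h)\;\ge\;\theta\,L(g)+(1-\theta)\,L(h).\tag{2}$$

The optimality of $f$ gives $L(h)\ge L(f)$. Therefore $L(g)\le L(f)$. ∎

For concave latencies, then, the optimal maximum latency is the least equilibrium latency that can be achieved by closing paths.

The proof also turns an arbitrary flow $f$ into a fair one on a subset of its paths without increasing $L$, as the original proof does in the linear case. Indeed, (2) does not depend on optimality. If $L(g)\le L(f)$, return $g$. Otherwise take the largest $\theta$ with $\theta g\le f$, which is less than 1 because $g\neq f$. Then $h$ uses fewer paths than $f$ and $L(h)<L(f)$ by (2), so we can repeat with $h$.

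Concavity cannot be dropped. For polynomials of degree $p\ge2$, Correa, Schulz, and Stier-Moses (2007) found min-max flows with unfairness approaching $2^p$, and they left the upper bound open in their Table 3. A variant of their example, with one additional arc, shows that there is no finite bound. This is not needed for Theorem 1.1.

**Proposition 3.3.** *For every $\varepsilon\in(0,\frac13]$ there is a four-node $s$-$t$-network, whose latencies are polynomials of degree at most two with nonnegative coefficients, in which the min-max flow is unique and has unfairness greater than $1/(2\varepsilon)$.*

*Proof.* Take the network of Section 2 with $d=1$ and

$$\ell_{su}(x)=\ell_{vt}(x)=x^2,\qquad \ell_{ut}(x)=\ell_{sv}(x)=(1+\varepsilon)x+\frac1\varepsilon,\qquad \ell_{uv}(x)=\frac x\varepsilon .$$

A flow $f$ is determined by the loads $y_1=1-f_{P_2}$ on $(s,u)$ and $y_2=1-f_{P_1}$ on $(v,t)$. Completing squares gives

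$$\ell_{P_1}(f)+\ell_{P_2}(f)=2\Lambda+\sum_{i=1}^2\Big(y_i-\frac{1+\varepsilon}2\Big)^2,\qquad\text{where }\Lambda:=1+\frac1\varepsilon-\frac{(1-\varepsilon)^2}{4}.$$

Under $f^*=(\frac{1-\varepsilon}2,\frac{1-\varepsilon}2,\varepsilon)$, the paths $P_1$ and $P_2$ have latency $\Lambda>1/\varepsilon\geq 3$, while $P_3$ has latency $1+(1+\varepsilon)^2/2<2$. So $L(f^*)=\Lambda$, and the unfairness of $f^*$ exceeds $1/(2\varepsilon)$.

Every other flow that uses both $P_1$ and $P_2$ has $L>\Lambda$, by the identity above. If a flow uses exactly one of them, the quadratic arc of that path has load 1, so $L\ge1+1/\varepsilon>\Lambda$. Finally, the flow that uses only $P_3$ has $L=2+1/\varepsilon>\Lambda$. ∎

## 4. Computational Complexity

A fair flow solves a system of linear equations, and this yields a short certificate.

**Lemma 4.1.** *Every $s$-$t$-instance with linear latencies and rational data has a min-max flow that uses at most $|A|$ paths and has rational entries of polynomial encoding length.*

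*Proof.* Among the fair min-max flows, let $f$ use the fewest paths, and let $S$ be the set of these paths. Then $(f,L(f))$ solves the following linear system in the unknowns $(h,z)\in\mathbb R^S\times\mathbb R$:

$$\sum_{a\in P}(q_ah_a+r_a)=z\quad(P\in S),\qquad\sum_{P\in S}h_P=d.\tag{3}$$

Suppose that there is a second solution. Follow the line through the two solutions, starting at $(f,L(f))$, in a direction in which $z$ does not increase. The vector $h$ changes along this line, because it determines $z$. Its entries have a constant sum, so one of them decreases. When the first entry reaches zero, we have a fair min-max flow with fewer paths, a contradiction. Hence the solution of (3) is unique.

The system involves $h$ only through the loads $h_a$, since $\sum_Ph_P$ is the total load on the arcs leaving $s$. By uniqueness, the linear map $h\mapsto(h_a)_{a\in A}$ is injective on $\mathbb R^S$, so $|S|\le|A|$. Cramer's rule now bounds the encoding length of $f$. ∎

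For hardness we use the reduction of Correa, Schulz, and Stier-Moses (2007). It starts from the NP-complete problem PARTITION (Karp 1972): given positive integers $w_1,\dots,w_n$ with sum $W$, decide whether $w(I):=\sum_{i\in I}w_i$ equals $W/2$ for some $I\subseteq\{1,\dots,n\}$.

*Proof of Theorem 1.1(c).* The flow of Lemma 4.1 certifies a positive answer, so the problem is in NP.

Given an instance of PARTITION, take nodes $s=0,1,\dots,n=t$. Join $i-1$ to $i$ by a *variable* arc of latency $4w_ix$ and a *fixed* arc of latency $4w_i$. Set $d=1$ and $B=3W$. If a flow $f$ puts load $x_i$ on the $i$th variable arc, then

$$C(f)=\sum_i4w_i\,(x_i^2+1-x_i)=3W+\sum_iw_i\,(2x_i-1)^2.\tag{4}$$

Let $P_I$ be the path whose variable arcs are those indexed by $I$. When all $x_i=\frac12$, its latency is $4W-2w(I)$. This equals $3W$ exactly when $w(I)=W/2$.

If $w(I)=W/2$, splitting the demand equally between $P_I$ and the complementary path therefore gives maximum latency $3W$. Conversely, if some flow has maximum latency at most $3W$, then a fair min-max flow $f$ has $C(f)=L(f)\le3W$. By (4), all $x_i=\frac12$ and $L(f)=3W$. Any path $P_I$ used by $f$ then has latency $3W$, so $w(I)=W/2$. ∎

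## 5. Price of Anarchy Results

It remains to bound the average latency. Taking $h$ to be a system optimum in the next theorem gives Theorem 1.1(b).

**Theorem 5.1** (Correa, Schulz, and Stier-Moses 2004, 2007, 2008). *Consider an $s$-$t$-network with concave latencies. If $f$ is a min-max flow, $g$ is a Nash equilibrium, and $h$ is any flow, then*

$$C(f)\le L(f)\le L(g)\le\tfrac43\,C(h).$$

*Proof.* Only the last inequality needs proof. Each latency function $\ell$ satisfies

$$x\,\ell(y)\le x\,\ell(x)+\tfrac14\,y\,\ell(y)\qquad\text{for all }x,y\ge0.\tag{5}$$

For $x\ge y$ this follows from monotonicity. For $x<y$, concavity and $\ell(0)\ge0$ give $\ell(x)\ge\frac xy\ell(y)$, and we use $x(1-\frac xy)\le\frac y4$. By (1) and (5),

$$d\,L(g)\le\sum_Ph_P\,\ell_P(g)=\sum_ah_a\,\ell_a(g_a)\le d\,C(h)+\tfrac14\,d\,C(g).$$

Since $C(g)=L(g)$, the claim follows. ∎

The factor in (b) is attained by two parallel arcs with latencies $x$ and $1$ and unit demand. Every flow has maximum latency 1, so sending everything along the first arc is a fair min-max flow. Its average latency is $1$, whereas the even split achieves $\frac34$.

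Concavity entered this proof only through (5). For any class of latencies satisfying (5) with a constant $\beta<1$ in place of $\frac14$, the same lines give the general bound $1/(1-\beta)$ of Correa, Schulz, and Stier-Moses (2007).

## 6. Conclusion

With one source, one sink, and concave latencies, the equilibrium on the paths of a min-max flow is optimal for the maximum latency. It is fair because it is an equilibrium, and its average latency is within 4/3 of the optimum. Optimality follows from inequality (2) alone. For linear latencies, this locates the difficulty of the problem in the choice of the open paths. For quadratic latencies, fairness and optimality can be arbitrarily far apart. We have not revisited the results of Correa, Schulz, and Stier-Moses on the unfairness and maximum latency of system optima, on multiple commodities, or on the bottleneck objective.

## References

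Basu, S., G. Yang, T. Lianeas, E. Nikolova, and Y. Chen (2017). Reconciling selfish routing with social good. arXiv:1707.00208.

Beckmann, M. J., C. B. McGuire, and C. B. Winsten (1956). *Studies in the Economics of Transportation*. Yale University Press.

Braess, D. (1968). Über ein Paradoxon aus der Verkehrsplanung. *Unternehmensforschung* 12, 258–268.

Burov, M., C. Kizilkale, A. Kurzhanskiy, and M. Arcak (2021). Detecting Braess routes: An algorithm accounting for queuing delays with an extended graph. arXiv:2107.08374.

Correa, J. R., A. S. Schulz, and N. E. Stier-Moses (2004). Selfish routing in capacitated networks. *Mathematics of Operations Research* 29(4), 961–976.

Correa, J. R., A. S. Schulz, and N. E. Stier-Moses (2007). Fast, fair, and efficient flows in networks. *Operations Research* 55(2), 215–225.

Correa, J. R., A. S. Schulz, and N. E. Stier-Moses (2008). A geometric approach to the price of anarchy in nonatomic congestion games. *Games and Economic Behavior* 64, 457–469.

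Karp, R. M. (1972). Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pp. 85–103. Plenum Press.

Roughgarden, T. (2006). On the severity of Braess's paradox: Designing networks for selfish users is hard. *Journal of Computer and System Sciences* 72(5), 922–953.

Roughgarden, T. and É. Tardos (2002). How bad is selfish routing? *Journal of the ACM* 49, 236–259.

Su, P.-Y., A. Alanqary, B. L. Ferguson, M. Wu, A. M. Bayen, and S. Sastry (2026). Average unfairness in routing games. arXiv:2601.16187.

Verbree, J. and A. Cherukuri (2023). Wardrop equilibrium and Braess's paradox for varying demand. arXiv:2310.04256.

Wardrop, J. G. (1952). Some theoretical aspects of road traffic research. *Proceedings of the Institution of Civil Engineers, Part II*, 1, 325–378.

Weitz, D. (2001). The price of anarchy. Unpublished manuscript, cited in Correa, Schulz, and Stier-Moses (2007).
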